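# Which reinsurance strategies and terminal laws are mean-variance efficient under the Cramér-Lundberg model with random coefficients?

Claude

*Autonomous unpublished manuscript*

Shi and Xu solved the cone-constrained mean-variance investment-reinsurance problem with bounded claims, a deterministic interest rate, and bounded market coefficients that may depend on the claims. We fix the insurance data, let the market range over their class, and prove two converses to their solution.

The first is a necessary and sufficient condition for a bounded, claim-driven retention rule to be efficient in a market whose squared Sharpe ratio stays in an interval of given length. If the interval is long enough, any such rule is efficient when followed up to a fixed number of claims and a fixed date before the horizon.

The second, which puts no common bound on the Sharpe ratio, identifies the weak closure of the laws of the normalized efficient terminal wealth. In particular, the worst-case probability of ending at or above the target is a total variation distance. We compute it within a factor of ten, and show that it vanishes as the cap on a finite-variance claim is removed.

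**Keywords:** Mean-variance investment-reinsurance; inverse optimal control; stochastic Riccati equation with jumps; variance-optimal measure; total variation

**Mathematics Subject Classification (2020)** 93E20; 49N45; 60H30; 91G10

## 1 Introduction

In the Cramér-Lundberg model with deterministic coefficients, a mean-variance insurer follows a simple rule. Her retention is a constant $u_0$ times the gap between her wealth and a benchmark, and $u_0$ does not depend on the financial market; see Bäuerle [3] and Bai and Zhang [2].

Shi and Xu [15] allow excess returns and volatilities to depend on the whole past, including the claims. They extend the stochastic Riccati equation (SRE) method of Hu and Zhou [8]; see also Černý and Kallsen [5] and Czichowsky and Schweizer [6] for semimartingale models. The frontier remains a half-line, but $u_0$ is replaced by a bounded nonnegative process $\hat u$, defined through the jumps of the SRE. About the efficient terminal wealth, their theorem gives the mean, the variance and an upper bound.

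We ask how far these conclusions can be strengthened. Which processes $\hat u$ actually occur, and which terminal laws?

Theorem 3.3 answers the first question for rules that depend only on the claims. Such a rule is efficient in a market whose squared Sharpe ratio varies by at most $w$ exactly when one of its associated log-likelihood ratios is known, at each time $t$, to within $w(T-t)$. With reinsurance loading $\eta$, every market of this kind satisfies
$$\Big|\log\frac{1+\eta\,\hat u_t/u_0}{1+\eta}\Big|\le w(T-t),$$
and this range is sharp. For large $w$, any bounded claim-driven rule can be prescribed up to a fixed number of claims and a fixed date before $T$. Yet $u_0$ is the only deterministic rule that is efficient on all of $[0,T]$.

Theorem 4.1 answers the second question up to weak limits. Here each market has bounded coefficients, but no common bound is imposed. The best bound on any bounded continuous statistic of the normalized terminal wealth is the value of a control problem involving the claims alone. For example, the worst-case probability of ending at or above the target lies between $\delta_*/10$ and $\delta_*$, where
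$$\delta_*=\min\Big\{1,\ \frac{\text{expected underwriting profit}}{\text{its standard deviation}},\ \frac{\text{expected underwriting profit}}{\text{largest possible claim}}\Big\}.$$
Thus the boundedness of claims, which serves a comparison theorem in [15], is needed for any such guarantee. For markets independent of the claims, a guarantee survives as the cap is removed.

Inverse optimality goes back to Kalman [9] and, in portfolio choice, was studied by He and Huang [7]. Those works fix the dynamics and look for a criterion, whereas we fix the criterion and look for a market. That an unhedgeable Sharpe ratio tilts the variance-optimal measure is known from Pham, Rheinländer and Schweizer [14] and Biagini, Guasoni and Pratelli [4]. We determine the range of this tilt on the claims. The optimal density for the present model appears in [16]. Our use of concave envelopes is the splitting idea of Aumann and Maschler [1] and Kamenica and Gentzkow [10].

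The closest distributional guarantee we know is the 80% rule of Li and Zhou [13], extended to cones by Labbé and Watier [12]. It concerns hitting the discounted target by time $T$, in Brownian markets with deterministic coefficients. We know of no earlier characterization of the efficient retention rules or terminal laws in the present model.

Section 2 sets up the model and recalls the result of [15]. Section 3 treats retention rules and Section 4 treats terminal laws. Section 5 lists what remains open. An averaging lemma is proved in Appendix A.

## 2 Problem formulation

Claims arrive at the jump times $T_i$ of a Poisson process $N$ of intensity $\lambda>0$. Their sizes $Y_i$ are i.i.d., independent of $N$, with law $\nu$ on $(0,M]$, where $M=\max\operatorname{supp}\nu<\infty$. Let $\gamma$ be the associated Poisson random measure and $\tilde\gamma=\gamma-\lambda\nu(dy)dt$. Write $\langle f\rangle=\lambda\int f(y)\nu(dy)$. Given the reinsurer's loading $\eta>0$, set
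$$b=\eta\langle y\rangle,\qquad c=(1+\eta)\langle y\rangle,\qquad u_0=b/\langle y^2\rangle,\qquad \rho=bu_0 .$$
The insurance data $(\lambda,\nu,\eta,T)$ are fixed unless stated otherwise. The letter $C$ denotes a finite constant that may change from line to line.

Let $W$ be an independent $n$-dimensional Brownian motion, and $\mathbb F$ the augmented filtration of $(W,\gamma)$. Let $\mathbb F^\gamma$ be that of $\gamma$ alone. An $\mathbb F^\gamma$-predictable process is called *claim-driven*. Relations between predictable processes are understood almost everywhere. By the compensation formula, they then hold almost surely at the claims.

A *market* consists of dimensions $m\le n$, a closed convex cone $\Pi\subset\mathbb R^m$, and bounded predictable processes $\mu\in\mathbb R^m$ and $\sigma\in\mathbb R^{m\times n}$, with $\sigma\sigma^\top$ uniformly positive definite. A square-integrable predictable strategy $(\pi,q)$ with values in $\Pi\times\mathbb R_+$ produces the wealth
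$$dX_t=(r_tX_t+\pi_t^\top\mu_t+bq_t+a)dt+\pi_t^\top\sigma_t dW_t-q_t\int y\,\tilde\gamma(dt,dy),\qquad X_0=x .$$
Here $r$ is bounded and deterministic, and $a$ is a constant.

We take $r=0$ and $a=0$. This loses nothing: replace $X_t$ by $e^{\int_t^Tr}X_t+a\int_t^Te^{\int_s^Tr}ds$ and multiply the controls by $e^{\int_t^Tr}$. The terminal wealth and the feedback coefficients below are unchanged. Given $z>x$, the insurer minimizes $\operatorname{Var}(X_T)$ subject to $\mathbb EX_T=z$.

Let $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\mu$, and let $\operatorname{Proj}$ be the projection onto the cone $\sigma^\top\Pi$. Then $\vartheta=|\operatorname{Proj}\theta|$ is the best instantaneous Sharpe ratio available. A market has *spread at most $w$* if $\alpha\le\vartheta^2\le\alpha+w$ for some constant $\alpha\ge0$.

**Theorem 2.1** (Shi and Xu [15, Theorems 3.3 and 4.2]). *In every market, the SRE*
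$$dP=\big[P|\varphi|^2+\hat u^2\langle(P+\Gamma)y^2\rangle\big]dt+\Lambda^\top dW+\int\Gamma\,\tilde\gamma(dt,dy),\qquad P_T=1,\tag{2.1}$$
*where*
$$\varphi=\operatorname{Proj}\Big(\theta+\frac{\Lambda}{P_-}\Big),\qquad \hat u=\frac{(bP_--\langle\Gamma y\rangle)^+}{\langle(P_-+\Gamma)y^2\rangle},\tag{2.2}$$
*has a unique solution with $\Lambda$ square integrable and with $P$ and $P_-+\Gamma$ bounded and uniformly positive. Moreover $P_0<1$. With $\zeta=(z-P_0x)/(1-P_0)$, the strategy*
$$\sigma^\top\pi=\varphi\,(\zeta-X_-),\qquad q=\hat u\,(\zeta-X_-)$$
*is efficient, and $\operatorname{Var}(X_T)=P_0(z-x)^2/(1-P_0)$.*

From now on $X$ is this efficient wealth. We study it through the *normalized shortfall*
$$Z=\frac{\zeta-X_T}{\zeta-z}.$$
It satisfies $\mathbb EZ=1$ and $\mathbb EZ^2=1/P_0$, and $X_T\ge z$ if and only if $Z\le1$.

**Definition 2.2.** A *rule* is a bounded predictable process $u\ge0$. It is *efficient* in a market if $u=\hat u$ there. A *kernel* is a predictable function $\kappa_t(y)$, bounded and uniformly positive, such that $\langle\kappa_ty\rangle\ge c$. The kernel *supports* $u$ if $\langle\kappa_ty\rangle=c$ on $\{u_t>0\}$.

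For a rule $u$ and a bounded positive predictable $\kappa$, put
$$Z^\kappa_t=e^{-\int_0^t\langle\kappa_s-1\rangle ds}\prod_{T_i\le t}\kappa_{T_i}(Y_i),\qquad D^u_t=e^{-c\int_0^tu_sds}\prod_{T_i\le t}(1+u_{T_i}Y_i),$$
and
$$\Xi^{u,\kappa}_t=\log\frac{Z^\kappa_t}{D^u_t}=\sum_{T_i\le t}\log\frac{\kappa_{T_i}(Y_i)}{1+u_{T_i}Y_i}+\int_0^t\big(cu_s-\langle\kappa_s-1\rangle\big)ds.\tag{2.3}$$

The local martingale $Z^\kappa$ is dominated by $C^{1+N_T}$, so it is a martingale. Under $\mathbb Q^\kappa=Z^\kappa_T\cdot\mathbb P$, the compensator of $\gamma$ is $\lambda\kappa\,\nu(dy)dt$. Kernels therefore describe claim laws under which the premium rate $c$ earns no expected profit.

The classical kernel is $\kappa_0(y)=1+u_0y$. It supports every rule, and $\Xi_t^{u_0,\kappa_0}=\rho t$. We write $I=Z^{\kappa_0}$.

## 3 The inverse problem and its solution

### 3.1 The SRE in logarithmic form

Define
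$$V=\Lambda/P_-,\qquad \hat\kappa(y)=\big(1+\Gamma(y)/P_-\big)(1+\hat uy).$$

**Lemma 3.1.** *The function $\hat\kappa$ is a kernel supporting $\hat u$, and*
$$\log P_t=\log P_0+\Xi^{\hat u,\hat\kappa}_t+\int_0^t\Big(|\operatorname{Proj}(\theta+V)|^2-\tfrac12|V|^2\Big)ds+\int_0^tV^\top dW,\tag{3.1}$$
$$Z=Z_T^{\hat\kappa}\;\mathcal E\Big(\int(V-\varphi)^\top dW\Big)_T.\tag{3.2}$$
*Conversely, let $\kappa$ support $u$ and let $V$ be bounded and predictable. Suppose that (3.1), with $(u,\kappa)$ in place of $(\hat u,\hat\kappa)$, defines a bounded process $\log P$ with $P_T=1$. Then $P$ is the solution of the SRE, $\Lambda=P_-V$, and $(\hat u,\hat\kappa)=(u,\kappa)$.*

**Proof:** Let $P_-$ and $P_-+\Gamma$ be bounded and uniformly positive, let $u$ be a rule, and let $\kappa=(1+\Gamma/P_-)(1+uy)$. Expanding $P_-\langle\kappa y\rangle$ shows that $\kappa$ is a kernel supporting $u$ if and only if
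$$u\langle(P_-+\Gamma)y^2\rangle\ge bP_--\langle\Gamma y\rangle,\quad\text{with equality on }\{u>0\}.\tag{3.3}$$
This says exactly that $u$ is given by (2.2). In that case $cu=u\langle\kappa y\rangle$, and hence
$$u^2\langle(P_-+\Gamma)y^2\rangle-\langle\Gamma\rangle=P_-\big(cu-\langle\kappa-1\rangle\big).\tag{3.4}$$
By (3.4) and Itô's formula, (2.1) and (3.1) are equivalent. For the converse, take $\Gamma=P_-(\kappa/(1+uy)-1)$ and use uniqueness in Theorem 2.1.

The wealth equation gives
$$\zeta-X=(\zeta-x)\,D^{\hat u}\,\mathcal E\Big(-\int\varphi^\top(\theta\,dt+dW)\Big).$$
Multiply its terminal value by $P_T=1$ and substitute (3.1). Since $\zeta-z=P_0(\zeta-x)$ and $\varphi^\top(\theta+V)=|\varphi|^2$, we get (3.2). $\square$

The drift in (2.1) is nonnegative. Itô's formula for $P^2$ therefore gives $\mathbb E[\int_\tau^T|\Lambda|^2dt\mid\mathcal F_\tau]\le1$ for every stopping time $\tau$. So $\int V^\top dW$ and $\int\varphi^\top dW$ are BMO martingales. Set
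$$\beta=\frac{|\varphi|^2-\vartheta^2}{|V|^2}\,V\,\mathbf 1_{\{V\ne0\}}.$$
Projections are 1-Lipschitz, so $|\beta|\le2|\theta|+|V|$ and $|\varphi|^2=\vartheta^2+\beta^\top V$. Lemma A.1 then applies to
$$H=\mathcal E\Big(-\int\beta^\top dW\Big),\qquad\tilde H=\mathcal E\Big(\int(V-\beta)^\top dW\Big),$$
and (3.1) becomes
$$P_t=P_0\exp\Big(\Xi^{\hat u,\hat\kappa}_t+\int_0^t\vartheta^2ds\Big)\frac{\tilde H_t}{H_t}.\tag{3.5}$$

**Lemma 3.2.** *If $\alpha\le\vartheta^2\le\alpha+w$, then $P_t$ and $P_{t-}+\Gamma_t$ lie in*
$$\big[e^{-(\rho+\alpha+w)(T-t)},\ e^{-(\rho+\alpha)(T-t)}\big].$$

**Proof:** Fix $t$ and put $s=T-t$. Write $\mathbb E_t$ for conditioning on $\mathcal F_t$, and $A'=A_T/A_t$ for a positive process $A$. Abbreviate $K=Z^{\hat\kappa}$, $D=D^{\hat u}$ and $\Theta=\int_t^T\vartheta^2ds$.

For every kernel $\kappa$ and rule $u$,
$$Z^\kappa D^u=Z^{\kappa(1+uy)}\exp\int u\big(\langle\kappa y\rangle-c\big)dt.$$
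By Lemma A.1, under both $H_T\cdot\mathbb P$ and $\tilde H_T\cdot\mathbb P$, the processes $KD$ and $ID$ are thus martingales and $KD^{u_0}$ is a submartingale. Under both measures, $I'$ and $(D^{u_0})'$ have conditional second moments $e^{\rho s}$ and $e^{-\rho s}$. The Cauchy-Schwarz inequality gives
$$\mathbb E_t[H'D'^2]\ge e^{-\rho s},\qquad\mathbb E_t[\tilde H'K'^2]\ge e^{\rho s}.$$

By (3.5), $P_te^{\Theta}\tilde H'K'=H'D'$. Multiplying by $e^{-\Theta}D'$ or by $K'$ and conditioning, we obtain
$$P_t=\mathbb E_t[e^{-\Theta}H'D'^2],\qquad P_t\,\mathbb E_t[e^{\Theta}\tilde H'K'^2]=1.$$
The bounds on $P_t$ follow. By right continuity they hold at all times simultaneously. In particular they hold for $P_{T_i}=P_{T_i-}+\Gamma_{T_i}(Y_i)$, so the compensation formula gives them for $P_-+\Gamma$. $\square$

### 3.2 The efficient retention rules

**Theorem 3.3.** *Let $u$ be a claim-driven rule and let $w\ge0$. The following are equivalent.*

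*(a) The rule $u$ is efficient in some market of spread at most $w$.*

*(b) Some claim-driven kernel $\kappa$ supports $u$ and has this property: for every $t\in[0,T]$ there is an $\mathcal F_t^\gamma$-measurable $\xi_t$ such that*
$$\xi_t\le\Xi_T^{u,\kappa}\le\xi_t+w(T-t)\quad\text{a.s.}\tag{3.6}$$

*(c) For every $\alpha\ge0$, the rule $u$ is efficient in a market with $m=n=1$, $\sigma=1$, and a claim-driven $\mu\ge0$ satisfying $\alpha\le\mu^2\le\alpha+w$. One may take $\Pi=\mathbb R$ or $\Pi=\mathbb R_+$, and $\Lambda=0$ in this market.*

The market in (a) may have any dimension and any cone, and its coefficients may depend on $W$. The proof needs a representation lemma.

**Lemma 3.4.** *Let $\Psi$ be a random variable such that, for every $t$, $\xi_t\le\Psi\le\xi_t+w(T-t)$ for some $\mathcal F^\gamma_t$-measurable $\xi_t$. Then $\Psi=\xi_0+\int_0^Tf_sds$ for a claim-driven $f$ with values in $[0,w]$.*

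**Proof:** Let $\delta=T/k$ and $t_j=j\delta$. Put $A_0=\xi_0$ and
$$A_j=\max\big\{A_{j-1},\ \min\{\xi_{t_j},A_{j-1}+w\delta\}\big\}.$$
Then $A_j$ is $\mathcal F^\gamma_{t_j}$-measurable and $0\le A_j-A_{j-1}\le w\delta$. By induction, $A_j\le\Psi\le A_j+w(T-t_j)$.

Let $f^k=0$ on $[0,t_1]$, and $f^k=(A_j-A_{j-1})/\delta$ on $(t_j,t_{j+1}]$ for $1\le j<k$. Then $\xi_0+\int_0^Tf^kds=A_{k-1}$, which is within $w\delta$ of $\Psi$. The claim-driven processes with values in $[0,w]$ form a weakly compact subset of $L^2(dt\otimes d\mathbb P)$. Any weak limit point of $(f^k)$ is the required $f$. $\square$

**Proof of Theorem 3.3.** Clearly (c) implies (a).

Assume (a). With $W^\beta=W+\int\beta\,dt$, the SRE reads
$$dP=\big[P\vartheta^2+u^2\langle(P+\Gamma)y^2\rangle\big]dt+\Lambda^\top dW^\beta+\int\Gamma\,\tilde\gamma(dt,dy).$$
This equation shows that $|\int_0^t\Lambda^\top dW^\beta|\le C(1+N_T)$. By Lemma A.1, this integral is therefore a martingale under $H_T\cdot\mathbb P$ in the filtration $\mathcal F_t\vee\mathcal F_T^\gamma$. In particular, it has conditional mean zero given the claims.

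Let a bar denote the average of Lemma A.1 associated with $H$. Since $u$ is claim-driven,
$$d\bar P=\big[\,\overline{P\vartheta^2}+u^2\langle(\bar P+\bar\Gamma)y^2\rangle\big]dt+\int\bar\Gamma\,\tilde\gamma(dt,dy),\qquad\bar P_0=P_0,\quad\bar P_T=1.$$
Both $\bar P$ and $\bar P_-+\bar\Gamma$ are bounded and uniformly positive. Condition (3.3) is linear in $(P,\Gamma)$ with claim-driven coefficients, so it holds for $(\bar P,\bar\Gamma)$. Hence $\kappa=(1+\bar\Gamma/\bar P_-)(1+uy)$ is a claim-driven kernel supporting $u$. Itô's formula and (3.4) give
$$\Xi_T^{u,\kappa}=-\log P_0-\int_0^T\frac{\overline{P\vartheta^2}}{\bar P}\,ds.$$
The integrand is $\mathbb F^\gamma$-adapted with values in $[\alpha,\alpha+w]$. This proves (b).

Assume (b), and write $\Xi=\Xi^{u,\kappa}$. By (3.6) at $t=0$, $\Xi_T$ is bounded. Given $\mathcal F_t^\gamma$, there is positive probability that no claim occurs in $(t,T]$, and then $|\Xi_T-\Xi_t|\le C$. So the whole process $\Xi$ is bounded.

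Lemma 3.4 applies to $-\Xi_T$ and gives $-\Xi_T=\ell+\int_0^Tf\,ds$ with $\ell$ constant. Put
$$\mu=\sqrt{\alpha+f},\qquad V=0,\qquad\log P_t=\ell-\alpha T+\Xi_t+\int_0^t\mu^2ds.$$
Then $\log P$ is bounded, $P_T=1$, and $\operatorname{Proj}\theta=\mu$ for either cone. Lemma 3.1 gives (c). $\square$

**Remark 3.5.** If all claims equal $M$ and $u>0$, the only supporting kernel is $\kappa=1+\eta$. Condition (3.6) is then a direct test on the single random variable
$$\sum_{T_i\le T}\log\frac{1+\eta}{1+Mu_{T_i}}+c\int_0^Tu_s\,ds .$$

For general claims, define
$$J(u)=\frac{c}{\langle y(1+uy)\rangle}=\frac{1+\eta}{1+\eta u/u_0}.$$

**Corollary 3.6.** *Let $k\ge1$, $0<t_1<T$ and $\tau=t_1\wedge T_k$.*

*(i) In every market of spread at most $w$, $|\log J(\hat u_t)|\le w(T-t)$. Conversely, let $t$ and a constant $v\ge0$ satisfy $|\log J(v)|<w(T-t)$. Then for some $\delta>0$ and some such market, $\hat u=v$ from $t$ until the earlier of $t+\delta$ and the next claim.*

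*(ii) For every claim-driven rule $u$, the rule $u\mathbf 1_{[0,\tau]}+u_0\mathbf 1_{(\tau,T]}$ is efficient in some market.*

*(iii) The rule $u_0\mathbf 1_{(\tau,T]}$, which cedes all business until $\tau$, requires spread at least*
$$w_*=\frac{k\log(1+\eta)}{T-t_1}.$$
*If $w_*\ge\eta\lambda+\rho$, then spread $w_*$ suffices.*

*(iv) The only deterministic rule that is efficient in some market is $u_0$.*

**Proof:** We begin with an observation. Let $\kappa$ support $u$. Under the probability proportional to $y(1+uy)\nu(dy)$, the ratio $\kappa(y)/(1+uy)$ has mean at least $J(u)$, with equality if $u>0$. So the ratio is at least $J(u)$ on a set of positive $\nu$-measure. If $u>0$, it is also at most $J(u)$ on such a set.

(i) For $(\hat u,\hat\kappa)$ the ratio is $1+\Gamma/P_-$. By Lemma 3.2 it lies in $[e^{-w(T-t)},e^{w(T-t)}]$. Together with $J(0)>1$, this gives the bound.

For the converse, use the pair $(v,J(v)(1+vy))$ on the stated interval and $(u_0,\kappa_0)$ elsewhere. Then $\Xi_T$ is $\mathcal F^\gamma_{t+\delta}$-measurable and lies in a deterministic interval of length $|\log J(v)|+C\delta$. So (3.6) holds for small $\delta$.

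(ii) Take $\kappa=1+\eta$ on $[0,\tau]$ and $\kappa_0$ afterwards. Then $\Xi_T$ is bounded and $\mathcal F_{t_1}^\gamma$-measurable, so (3.6) holds for large $w$.

(iii) With the kernel in (ii),
$$\Xi_T=N_\tau\log(1+\eta)-(\eta\lambda+\rho)\tau+\rho T.$$
For $t<t_1$, this lies in an $\mathcal F_t^\gamma$-measurable interval of length $k\log(1+\eta)+(\eta\lambda+\rho)(t_1-t)$. For $t\ge t_1$ it is known. This proves sufficiency.

For necessity, suppose that spread $w$ suffices, and take the market in Theorem 3.3(c). Given $N_T=k$, the claims have a law equivalent to $(dt\otimes\nu)^{\otimes k}$ on ordered times. A claim-driven kernel at $T_i$ depends only on $T_i$ and the earlier claims. By the observation and Fubini's theorem, with positive probability there are exactly $k$ claims, all in $(t_1-\delta,t_1)$, and each multiplies $P$ by at least $1+\eta$. On this event, (3.1) with $V=0$ and Lemma 3.2 give
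$$k\log(1+\eta)-C\delta\le\log\frac{P_{t_1}}{P_{t_1-\delta}}\le w(T-t_1)+C\delta.$$
Letting $\delta\downarrow0$ gives $w\ge w_*$.

(iv) The rule $u_0$ satisfies (3.6) with $\kappa_0$ and $w=0$. Let $u$ be deterministic and efficient, with $\kappa$ as in Theorem 3.3(b). Suppose $u\le u_0-\varepsilon$ on a time set of positive measure. Placing exactly $k$ claims in that set as above, we get $\Xi_T\ge k\log J(u_0-\varepsilon)-C$ with positive probability, for every $k$. This contradicts the boundedness of $\Xi_T$. If $u\ge u_0+\varepsilon$ on such a set, the second half of the observation makes $\Xi_T$ unbounded below. $\square$

**Remark 3.7.** Part (i) needs no extreme market. Let $\eta=0.2$, let two years remain, and let the annual Sharpe ratio stay between $0.2$ and $0.4$. Then $\hat u$ can take any value from $0$ to $2.6\,u_0$.

## 4 The law of the efficient terminal wealth

For a bounded continuous concave $h$ on $[0,\infty)$, set
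$$\mathcal V(h)=\sup\big\{\mathbb E\,h(Z_T^\kappa):\kappa\text{ is a claim-driven kernel}\big\}.$$
This depends only on the insurance data. For a bounded function $g$, let $\hat g$ be its least concave majorant on $(0,\infty)$. It is bounded and nondecreasing, and we extend it to $0$ by continuity.

**Theorem 4.1.** *A probability $\varrho$ on $[0,\infty)$ is a weak limit of laws of $Z$ along a sequence of markets if and only if*
$$\int h\,d\varrho\le\mathcal V(h)\quad\text{for every bounded continuous concave }h.\tag{4.1}$$
*Moreover, for every bounded lower semicontinuous $g$ on $[0,\infty)$,*
$$\sup_{\text{markets}}\mathbb E\,g(Z)=\mathcal V(\hat g).\tag{4.2}$$
*Both statements remain true if only markets with $m=n=1$, $\sigma=1$ and $\Pi=\mathbb R$ are allowed.*

We first build the markets used in the proof. Let $n=1$ and let $\Phi$ be the standard normal distribution function. A *profile* is a random function $f$ on $[0,1]$ such that, for a deterministic $C$,
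$$C^{-1}\le f\le C,\qquad f\text{ is $C$-Lipschitz},\qquad\int_0^1f(v)\,dv=1.$$
A *block on $[s,s']$* is a variable $f(U)$, where $f$ is an $\mathcal F_s$-measurable profile and $U=\Phi\big((W_{s'}-W_s)/\sqrt{s'-s}\big)$.

The martingale $\mathbb E[f(U)\mid\mathcal F_t]$ equals $1$ up to time $s$. On $[s,s']$ it is a heat extension of a Lipschitz function, evaluated at $W_t-W_s$, and it is at least $C^{-1}$. It therefore equals $\mathcal E(\int\psi\,dW)$ for a bounded $\psi$ vanishing outside $[s,s']$.

**Lemma 4.2.** *Let $0<t_1<t_2<T$. Let $\kappa$ support $u$, with $(u,\kappa)=(u_0,\kappa_0)$ on $(t_1,T]$, and suppose $\Xi=\Xi^{u,\kappa}$ is bounded. Let $R$ be a block on $[t_1,t_2]$ and let $0<\varepsilon<1$. For every sufficiently small $p>0$ there is a market with $m=n=1$, $\sigma=1$ and $\Pi=\mathbb R$ in which*
$$P_0=p,\qquad\hat u=u,\qquad Z=Z_T^\kappa\,R\,L,\qquad\text{where }\ \mathbb E|L-1|\le2\varepsilon.$$

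**Proof:** The variable $S=(pe^{\Xi_T}R)^{-1}$ is bounded and $\mathcal F_{t_2}$-measurable. For small $p$ it is at least $2$. Let $d>0$ solve
$$1+\frac{\varepsilon^2d^2}{2d+1}=S.$$
Then $d$ is bounded, $\mathcal F_{t_2}$-measurable and at least $1$. Let $L$ be the block on $[t_2,T]$ with profile $1-\varepsilon+\varepsilon(d+1)v^d$. We have $\mathbb E|L-1|\le2\varepsilon$ and $\mathbb E[L^2\mid\mathcal F_{t_2}]=S$. In particular, $L^2/S$ is also a block on $[t_2,T]$.

There are thus bounded predictable processes $\mu$ and $\psi$ such that
$$A_t:=\mathbb E[RL\mid\mathcal F_t]=\mathcal E\Big(-\int\mu\,dW\Big)_t,\qquad B_t:=\mathbb E[RL^2/S\mid\mathcal F_t]=\mathcal E\Big(\int\psi\,dW\Big)_t.$$
Take this $\mu$ as the excess return, and set
$$P=p\,e^{\Xi}A^2/B,\qquad V=-2\mu-\psi.$$
Then $\log P$ is bounded, $P_0=p$, and $P_T=pe^{\Xi_T}RS=1$. Also
$$d\log(A^2/B)=V\,dW+\big(\tfrac12\psi^2-\mu^2\big)dt=V\,dW+\big((\mu+V)^2-\tfrac12V^2\big)dt.$$
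So Lemma 3.1 applies. Since $V-\varphi=-\mu$, formula (3.2) gives $Z=Z_T^\kappa A_T$. $\square$

The factor $L$ barely changes the law of $Z$. Its conditional second moment, however, reweights the claim histories so that the prescribed pair $(u,\kappa)$ becomes optimal.

**Proof of Theorem 4.1.**

*Step 1: the upper bound.* Fix a market and put $K=Z^{\hat\kappa}$. Let a bar denote the average of Lemma A.1 associated with $\mathcal E(\int(V-\varphi)^\top dW)$. By (3.2), $\mathbb E[Z\mid\mathcal F_T^\gamma]=\bar K_T$. Averaging the equation $dK=K_-\int(\hat\kappa-1)\tilde\gamma(dt,dy)$ gives
$$\bar K=Z^{\kappa},\qquad\text{where }\ \kappa=\overline{K_-\hat\kappa}\,\big/\,\overline{K_-}.$$
As a weighted average of $\hat\kappa$, with weights independent of $y$, this $\kappa$ is a claim-driven kernel. Jensen's inequality yields
$$\mathbb E\,g(Z)\le\mathbb E\,\hat g(Z)\le\mathbb E\,\hat g(Z_T^\kappa)\le\mathcal V(\hat g).$$
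This proves "$\le$" in (4.2). It also proves the necessity of (4.1), which is preserved by weak limits.

*Step 2: a convex family of limit laws.* Call a law *basic* if it is the law of $Z_T^\kappa f(U)$, where $\kappa$ is a claim-driven kernel, $f$ is an $\mathcal F_s^\gamma$-measurable profile for some $s<T$, and $U$ is uniform and independent of the claims. We show that every finite mixture of basic laws is a weak limit of laws of $Z$ in the markets of Lemma 4.2.

Let the components be $(\kappa^j,f^j)$. Choose $0<\delta<t_1<t_2<T$ so that all the $f^j$ are $\mathcal F^\gamma_{t_1}$-measurable. Let $\iota$ be a function of $W_\delta$ distributed according to the mixing weights, and put $\tau=t_1\wedge T_k$. Define
$$(u,\kappa)=(0,\kappa^\iota)\ \text{ on }(\delta,\tau],\qquad(u,\kappa)=(u_0,\kappa_0)\ \text{ elsewhere}.$$
Then $\kappa$ supports $u$. The process $\Xi^{u,\kappa}$ has at most $k$ jumps, so it is bounded.

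Let $R$ be the block on $[t_1,t_2]$ with profile $f^\iota$. By independence, $Z_T^{\kappa^\iota}R$ has exactly the required law. Lemma 4.2 gives a market with $Z=Z_T^\kappa RL$. If $N_T<k$ and no claim falls in $[0,\delta]\cup(t_1,T]$, then
$$\big|\log(Z_T^\kappa/Z_T^{\kappa^\iota})\big|\le C(\delta+T-t_1).$$
Hence $Z/(Z_T^{\kappa^\iota}R)\to1$ in probability as $\delta,\varepsilon\downarrow0$, $t_1\uparrow T$ and $k\to\infty$.

*Step 3: basic laws approach $\mathcal V(\hat g)$.* Fix a claim-driven kernel $\kappa$ and $\varepsilon>0$. For $\ell>0$, the value $\hat g(\ell)$ is the supremum of the averages of $g$ under laws on $(0,\infty)$ with mean $\ell$ and at most two atoms. Write a nearly optimal law as that of $\ell$ times a step function of $U$. Replace the step by a steep ramp centered at the same point, which preserves the mean. This gives a deterministic profile $f_\ell$ with
$$\int_0^1g\big(\ell f_\ell(v)\big)dv>\hat g(\ell)-\varepsilon.$$
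By Fatou's lemma and the continuity of $\hat g$, the same profile works in a neighborhood of $\ell$.

Finitely many such neighborhoods contain $Z_T^\kappa$ with probability at least $1-\varepsilon$. Choosing the profile accordingly, and taking $f=1$ otherwise, gives a finitely-valued $\mathcal F_T^\gamma$-measurable profile with
$$\mathbb E\,g\big(Z_T^\kappa f(U)\big)\ge\mathbb E\,\hat g(Z_T^\kappa)-C\varepsilon,$$
where $C$ depends only on $\sup|g|$. Since $\mathcal F_T^\gamma=\mathcal F_{T-}^\gamma$ up to null sets, changing $f$ on an event of probability at most $\varepsilon$ makes it $\mathcal F_s^\gamma$-measurable for some $s<T$. So the supremum of $\int g$ over basic laws is at least $\mathcal V(\hat g)$. Step 2 and the portmanteau theorem now give (4.2).

*Step 4: sufficiency of (4.1).* Let $\varrho$ satisfy (4.1). For every bounded continuous $g$,
$$\int g\,d\varrho\le\int\hat g\,d\varrho\le\mathcal V(\hat g)\le\sup_{\varrho'\text{ basic}}\int g\,d\varrho'.$$
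By the Hahn-Banach theorem, $\varrho$ lies in the weakly closed convex hull of the basic laws. Step 2 completes the proof. $\square$

When $\mu=0$ we have $Z=I_T$. Lemma 3.2 shows that $\mathbb EZ^2\ge e^{\rho T}=\mathbb EI_T^2$ in every market, which sharpens the inequality $P_0<1$ of [15, Lemma 4.1]. The next result decides when this comparison extends to the convex order.

**Corollary 4.3.** *We have $\mathcal V(h)=\mathbb E\,h(I_T)$ for all bounded continuous concave $h$ if and only if $\nu$ is a point mass. Equivalently, $Z$ dominates $I_T$ in convex order in every market if and only if the claim size is constant.*

**Proof:** Let $\nu$ be a point mass. Then $\kappa_0=1+\eta$, every kernel is at least $1+\eta$, and $I_T$ is an increasing function of $N_T$. By thinning, $N_T$ is stochastically larger under $\mathbb Q^\kappa$ than under $\mathbb Q^{\kappa_0}$. Hence, for $\ell>0$,
$$\mathbb E[Z_T^\kappa\wedge\ell]\le\mathbb Q^\kappa(I_T\le\ell)+\ell\,\mathbb P(I_T>\ell)\le\mathbb E[I_T\wedge\ell].$$
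Every $h$ under consideration is a constant plus a positive mixture of the functions $s\mapsto s\wedge\ell$. So $\mathcal V(h)=\mathbb E\,h(I_T)$.

Now suppose $\nu$ is not a point mass. For a kernel depending only on $y$,
$$\mathbb E\sqrt{Z_T^\kappa}=\exp\Big(-\tfrac T2\big\langle(\sqrt\kappa-1)^2\big\rangle\Big).\tag{4.3}$$
The ratio $(1-\kappa_0(y)^{-1/2})/y$ is strictly decreasing. So there is a bounded $\chi$ with $\langle\chi y\rangle=0$ and $\langle\chi(1-\kappa_0^{-1/2})\rangle<0$. For small $\varepsilon>0$, the function $\kappa=\kappa_0+\varepsilon\chi$ is a kernel, and $\mathbb E\sqrt{Z_T^\kappa}>\mathbb E\sqrt{I_T}$ by (4.3). Thus $\mathcal V(h)>\mathbb E\,h(I_T)$ for $h(s)=\sqrt s\wedge\ell$ with $\ell$ large.

The last assertion follows from (4.2) and $\mathbb EZ=\mathbb EI_T=1$. $\square$

We finally turn to the probability of meeting the target. Write $d_{\rm TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$.

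**Theorem 4.4.** *We have*
$$\Delta:=\inf_{\text{markets}}\mathbb P(X_T\ge z)=\inf_\kappa d_{\rm TV}(\mathbb P,\mathbb Q^\kappa),\tag{4.4}$$
*where $\kappa$ ranges over claim-driven kernels. With $\delta_*=\min\{1,\sqrt{\rho T},bT/M\}$,*
$$\delta_*/10\le\Delta\le\delta_*,\tag{4.5}$$
*and*
$$e^{-\langle y\rangle T/M}\big(1-e^{-bT/M}\big)\le\Delta\le1-e^{-bT/M}.\tag{4.6}$$
*For constant claims, $\Delta$ is the total variation distance between the Poisson laws with means $\lambda T$ and $(1+\eta)\lambda T$.*

**Proof:** Apply (4.2) to $g=\mathbf 1_{(1,\infty)}$, for which $\hat g(s)=s\wedge1$. Since $d_{\rm TV}(\mathbb P,\mathbb Q^\kappa)=1-\mathbb E[Z_T^\kappa\wedge1]$, this gives (4.4). The last assertion follows from Corollary 4.3.

*Upper bounds.* We have
$$-\mathbb E\log I_T=T\langle u_0y-\log(1+u_0y)\rangle\le\rho T/2.$$
Pinsker's inequality gives $\Delta\le\sqrt{\rho T}/2$.

For $0<M'<M$, take $\kappa=1+\ell\,\mathbf 1_{\{y\ge M'\}}$, with $\ell$ chosen so that $\langle\kappa y\rangle=c$. Then $\langle\kappa-1\rangle\le b/M'$, so $Z_T^\kappa\ge e^{-bT/M'}$. Letting $M'\uparrow M$ gives $\Delta\le1-e^{-bT/M}$. Both upper bounds follow.

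*Lower bounds.* The process $G_t=ct-\sum_{T_i\le t}Y_i$ is a supermartingale under every $\mathbb Q^\kappa$. Under $\mathbb P$, $G_t-bt$ is a martingale with terminal variance $s^2=\langle y^2\rangle T$. Note that $bT/s=\sqrt{\rho T}$.

Let $\ell=bT+2s$ and $\tau=T\wedge\inf\{t:|G_t|\ge\ell\}$. Kolmogorov's inequality gives $\mathbb P(\tau=T)\ge3/4$, so $\mathbb EG_\tau=b\,\mathbb E\tau\ge3bT/4$. Also $G_\tau\in[-\ell-M,\ell]$, and its mean under $\mathbb Q^\kappa$ is at most $0$. Therefore
$$d_{\rm TV}(\mathbb P,\mathbb Q^\kappa)\ge\frac{3bT/4}{2bT+4s+M}\ge\frac{3}{28}\,\delta_*.$$

Finally, the process $F_t=e^{-c(T-t)/M}\prod_{T_i\le t}(1-Y_i/M)$ takes values in $[0,1]$ and satisfies $dF=F_-\,dG/M$. The mean of $F_T$ is at most $e^{-cT/M}$ under $\mathbb Q^\kappa$, and equals $e^{-\langle y\rangle T/M}$ under $\mathbb P$. This gives the lower bound in (4.6). $\square$

**Corollary 4.5.** *Fix $\lambda$, $\eta$ and $\varepsilon>0$. Let the claims be distributed as $Y\wedge M$, where $Y>0$ is unbounded with finite variance. For every sufficiently large $T$, and then every sufficiently large $M$:*

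- *$\mathbb P(X_T\ge z)>1-\varepsilon$ in every market whose coefficients are adapted to $W$;*
- *$\mathbb P(X_T\ge z)<\varepsilon$ in some market with one unconstrained stock.*

**Proof:** If the coefficients are adapted to $W$, then $\Gamma=0$ by [15, Remark 3.6]. Hence $\hat\kappa=\kappa_0$, and $\mathbb E[Z\mid\mathcal F_T^\gamma]=I_T$ by (3.2) and Lemma A.1. Markov's inequality, Jensen's inequality and (4.3) give
$$\mathbb P(Z>1)\le\mathbb E\sqrt{I_T}=\exp\Big(-\tfrac T2\big\langle(\sqrt{1+u_0y}-1)^2\big\rangle\Big).$$
As $M\to\infty$, both $u_0$ and the bracket converge to positive limits independent of $T$. This proves the first statement. The second follows from $\Delta\le bT/M$, since $b\le\eta\lambda\,\mathbb EY$. $\square$

## 5 Concluding remarks

Once the market may react to the claims, condition (3.6) is the only restriction on a claim-driven efficient retention rule. Likewise, (4.1) is the only restriction on the normalized shortfall that survives weak limits. In these two senses, the conclusions of [15] admit exactly the improvements given here.

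Two questions remain. Theorem 3.3 does not characterize rules that also depend on $W$, although the bound in Corollary 3.6(i) applies to them. The markets of Section 4 use large Sharpe ratios near the horizon, and we have not determined the terminal laws under a prescribed spread or a prescribed frontier.

## Appendix A. Averaging over the Brownian path

We realize the probability space as the product of Wiener space, with measure $\mathbb P^W$, and the space of claim paths.

**Lemma A.1.** *Let $\int\psi^\top dW$ be a BMO martingale and let $H=\mathcal E(\int\psi^\top dW)$.*

*(i) $\mathbb P^H=H_T\cdot\mathbb P$ is a probability. Under it, $\gamma$ still has $\mathbb F$-compensator $\lambda\nu(dy)dt$, and $W-\int\psi\,dt$ is a Brownian motion for $\mathcal G_t=\mathcal F_t\vee\mathcal F_T^\gamma$.*

*(ii) For an optional process $f$ with $|f|\le C^{1+N_T}$, possibly depending on $y$, put $\bar f_t=\int H_tf_t\,d\mathbb P^W$, with the claim path held fixed. Then $\bar f_t=\mathbb E^H[f_t\mid\mathcal F_T^\gamma]$. If $f$ is predictable, $\bar f$ is claim-driven. The operation commutes with left limits and with integration against $dt$, $\nu$ and $\gamma$.*

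**Proof:** The exponential of a continuous BMO martingale is a uniformly integrable martingale [11, Theorem 2.3], so $\mathbb EH_T=1$. Since $H$ is continuous, Girsanov's theorem leaves the compensator of $\gamma$ unchanged. By independence, $W$ is a $(\mathcal G_t)$-Brownian motion under $\mathbb P$. Thus $H$ is a positive $(\mathcal G_t)$-local martingale with constant mean, hence a martingale. Girsanov's theorem in this filtration completes (i).

It follows that $H$ is a martingale on Wiener space for almost every claim path. So $H_t$ may be replaced by $H_T$ in the definition of $\bar f_t$, for all $t$ at once. This identifies $\bar f_t$ as the conditional expectation. The commutation statements follow from dominated convergence and Fubini's theorem. Finally, integrating out the Brownian path maps predictable processes to $\mathbb F^\gamma$-predictable ones, by a monotone class argument. Apply this to $Hf$. $\square$

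## References

[1] R. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[2] L. Bai and H. Zhang, Dynamic mean-variance problem with constrained risk control for the insurers, *Math. Methods Oper. Res.* 68 (2008).

[3] N. Bäuerle, Benchmark and mean-variance problems for insurers, *Math. Methods Oper. Res.* 62 (2005).

[4] F. Biagini, P. Guasoni and M. Pratelli, Mean-variance hedging for stochastic volatility models, *Math. Finance* 10 (2000).

[5] A. Černý and J. Kallsen, On the structure of general mean-variance hedging strategies, *Ann. Probab.* 35 (2007).

[6] C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, *Ann. Appl. Probab.* 23 (2013).

[7] H. He and C. Huang, Consumption-portfolio policies: an inverse optimal problem, *J. Econom. Theory* 62 (1994).

[8] Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, *SIAM J. Control Optim.* 44 (2005).

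[9] R. E. Kalman, When is a linear control system optimal?, *J. Basic Eng.* 86 (1964).

[10] E. Kamenica and M. Gentzkow, Bayesian persuasion, *Amer. Econ. Rev.* 101 (2011).

[11] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, 1994.

[12] C. Labbé and F. Watier, Goal achieving probabilities of cone-constrained mean-variance portfolios, *Les Cahiers du GERAD* G-2013-92, 2013.

[13] X. Li and X. Y. Zhou, Continuous-time mean-variance efficiency: the 80% rule, *Ann. Appl. Probab.* 16 (2006).

[14] H. Pham, T. Rheinländer and M. Schweizer, Mean-variance hedging for continuous processes: new proofs and examples, *Finance Stoch.* 2 (1998).

[15] X. Shi and Z. Q. Xu, Constrained mean-variance investment-reinsurance under the Cramér-Lundberg model with random coefficients, arXiv preprint, June 2024.

[16] X. Shi and Z. Q. Xu, Constrained monotone mean-variance investment-reinsurance under the Cramér-Lundberg model with random coefficients, arXiv:2405.17841, 2024.
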